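# Worst-Case Linear Rates of the Inexact Modified Subgradient Algorithm on Hölder Calm Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact modified subgradient (IMSG) algorithm for continuous equality-constrained problems over a compact set. We assume the dynamic step-size rule of Burachik, Kaya and Mammadov, and a weaker form of their boundedness condition. We prove that the dual values converge to the optimal value whether or not a dual solution exists. The convergence is linear on Hölder calm problems, which include all problems with a dual solution and all semialgebraic problems. On this class we find the worst-case exponent of convergence within a factor of two for all parameter values, and asymptotically for small step-size parameters. We find it exactly for one constraint with unrestricted deflection, and for any number of constraints in two explicit ranges of the parameters.

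**Key words:** Nonconvex optimization, Sharp augmented Lagrangian, Modified subgradient method, Inexact minimization, Linear convergence, Worst-case analysis.

**Mathematical Subject Classification:** 90C26; 49M29; 90C60

## 1 Introduction

This paper concerns the problem

$$(P)\qquad \text{Minimize } f_0(x)\ \text{ subject to } x\in X,\ f(x)=0 .$$

Here $X$ is a compact subset of a Euclidean space, $f_0:X\to\mathbb R$ and $f:X\to\mathbb R^m$ are continuous, and the feasible set is nonempty.

The sharp augmented Lagrangian gives (P) a concave dual problem with no duality gap [14]. The modified subgradient algorithm [11, 3] solves this dual by minimizing the Lagrangian globally at each iteration. Burachik, Kaya and Mammadov [6] introduced the IMSG algorithm, which allows an error $r_k$ in this minimization. Their step-size rule (A1) is a lower bound involving $\eta\Delta_k+\theta r_k$, where $\Delta_k$ is the current dual gap and $\eta,\theta>0$. Their main theorem states that the dual iterates and values converge, provided that a dual solution exists and the multiplier steps are bounded. It gives no rate.

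Burachik, Iusem and Melo [4, 5] later proposed two other step-size rules. These give primal convergence even without a dual solution, and one of them gives finite termination when a dual solution exists. Burachik and Liu [7] extended this analysis to more general Lagrangians. Convergence theorems are also known for a bundle method [8] and for a broad family of primal-dual methods [10]. To our knowledge, these works do not determine the speed of convergence under (A1). The general theory of Polyak's step-size [12] gives an error $O(k^{-1/2})$, and a problem-dependent linear rate if the dual maximum is sharp.

Our aim is to find the worst-case speed of IMSG. We assume (A1) and a condition (A2\*) that is weaker than the boundedness assumption of [6]. We also assume that the deflection is at least $\alpha\ge0$ times the step-size. This is no restriction if $\alpha=0$, and it makes (A2\*) automatic if $\alpha>0$.

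Under these assumptions, Theorem 4.1 shows that $\Delta_k\to0$. It also shows that the convergence is linear if (P) is Hölder calm of some order $\gamma\in(0,1]$, as defined in Section 2. The case $\gamma=1$ is precisely the case in which a dual solution exists. Let $e^{-\Lambda^*}$ be the worst-case ratio over problems of order $\gamma$, and let $\lambda(s)$ be the positive root of $\lambda^2-1=s(2+\alpha+\alpha\lambda)$. Our main result, Theorem 6.1, shows that

$$\tfrac12\Lambda_0\le\Lambda^*\le\Lambda_0,\qquad \Lambda_0:=\gamma\log\lambda(\min\{\theta,\eta/\gamma\}).$$

It gives $\Lambda^*$ exactly in each of the following cases:

- $m=1$ and $\alpha=0$, for all $\eta,\theta,\gamma$;
- $\alpha^2\eta\ge2+\alpha$, for all $m,\theta,\gamma$;
- $\lambda(\eta)\ge2\lambda(\theta)$, for all $m,\gamma$.

It also gives the leading term of $\Lambda^*$ as $\min\{\eta,\theta\}\to0$. We do not determine the exact value outside these three cases.

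The closest earlier rate estimates concern functions of one variable. Radzik [13] showed that each Newton–Dinkelbach step reduces either the value or the slope by a fixed factor (see also [9, Lemma 3.1]). Aravkin et al. [1] proved linear convergence of an inexact Newton method with relative errors. We borrow this trade-off between value and slope, and carry it over to several variables by means of an indefinite quadratic form. Our worst-case problems use the standard device of interpolating prescribed iterates by a maximum of affine functions (see, e.g., [15]).

The paper is arranged as follows. Sections 2 and 3 describe the duality scheme and the algorithm. Section 4 proves the convergence estimates. Section 5 constructs slowly convergent runs. Section 6 combines the two to obtain the worst-case exponent.

## 2 Duality Framework and Preliminaries

All norms are Euclidean. For $z=(u,c)\in\mathbb R^m\times\mathbb R$ let

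$$L(x,z):=f_0(x)+c\|f(x)\|-\langle u,f(x)\rangle,\qquad H(z):=\min_{x\in X}L(x,z).$$

The dual problem (D) maximizes $H$ over $\mathbb R^m\times\mathbb R_+$, and $S(D)$ denotes its solution set. Negative values of $c$ occur only in proofs. Problems (P) and (D) have the same optimal value $\overline H$ (see [14, Theorem 11.59] and [6, Section 2]). We write

$$\Delta(z):=\overline H-H(z),\qquad \varphi(c):=\Delta(0,c),\qquad G:=\max_{x\in X}\|f(x)\|,$$

$$X_r(z):=\{x\in X: L(x,z)\le H(z)+r\},\qquad \chi(u,c):=c-\|u\|,\qquad \mathcal K:=\{z:\chi(z)\ge0\}.$$

The function $\chi$ is superadditive, and $\mathcal K$ is a convex cone. The function $\Delta$ is convex, nonnegative and $G$-Lipschitz in $c$. The Cauchy–Schwarz inequality gives $L(x,z+w)\ge L(x,z)$ for $w\in\mathcal K$, so

$$\Delta(z+w)\le\Delta(z)\qquad\text{for all } w\in\mathcal K. \tag{1}$$

**Definition 2.1** *Let $0<\gamma\le1$. Problem (P) is* Hölder calm of order $\gamma$ *if, for some $K>0$,*

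$$(\mathrm C_\gamma)\qquad f_0(x)\ge\overline H-K\|f(x)\|^\gamma\qquad\text{for all }x\in X .$$

**Lemma 2.1** *The following properties hold.*

*(a) $\varphi(c)\to0$ as $c\to\infty$. Moreover, $S(D)\neq\emptyset$ if and only if $\varphi$ has a zero, and this holds if and only if $(\mathrm C_1)$ holds.*

*(b) If $(\mathrm C_\gamma)$ holds with $\gamma<1$, then $\varphi(c)\le K(K/c)^{\gamma/(1-\gamma)}$ for $c>0$.*

*(c) If $X$, $f_0$ and $f$ are semialgebraic, then $(\mathrm C_\gamma)$ holds for some $\gamma$.*

*Proof.* By (1), $\varphi$ is nonincreasing and $\varphi(c+\|u\|)\le\Delta(u,c)$. Since $\inf\Delta=0$, and since $(\mathrm C_1)$ says that $\varphi(K)=0$, we obtain (a).

For (b), note that $\varphi(c)\le\sup_{g\ge0}(Kg^\gamma-cg)$. The expression in parentheses is positive only if $g<(K/c)^{1/(1-\gamma)}$.

For (c) we use the Łojasiewicz inequality [2, Section 2.6]. If $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set and $g_1$ vanishes wherever $g_2$ does, then $|g_1|^N\le K'|g_2|$ for some $N\ge1$ and $K'>0$. Take $g_1=\max\{0,\overline H-f_0\}$ and $g_2=\|f\|$. □

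## 3 The IMSG Algorithm

We recall the algorithm of [6], with the notation $z_k=(u_k,c_k)$, $f_k=f(x_k)$ and $\Delta_k=\Delta(z_k)$.

**The IMSG Algorithm:**

**Step 0** Choose a tolerance $r^*>0$ and $z_0\in\mathbb R^m\times\mathbb R_+$. Set $k=0$.

**Step k.0** Choose $r_k\ge0$ and find $x_k\in X_{r_k}(z_k)$. If $f_k=0$ and $r_k\le r^*$, stop. If $f_k=0$ and $r_k>r^*$, repeat the search with $r_k$ halved.

**Step k.1** Choose a step-size $s_k>0$ and a deflection $\varepsilon_k\ge0$, and set
$$u_{k+1}:=u_k-s_kf_k,\qquad c_{k+1}:=c_k+(s_k+\varepsilon_k)\|f_k\|.$$
Increase $k$ by one and return to Step k.0.

Unlike [6], we permit $\varepsilon_k=0$. If the algorithm stops, then $x_k$ is feasible and $f_0(x_k)\le\overline H+r^*$. We therefore study infinite sequences of iterates, which we call *runs*. Along a run, $f_k\ne0$ for all $k$. We consider the following assumptions, of which the first two are those of [6].

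**(A1)** $s_k\|f_k\|^2\ge\eta\Delta_k+\theta r_k$, for fixed $\eta,\theta>0$.

**(A2)** The sequence $\{s_k\|f_k\|\}$ is bounded.

**(A2\*)** $r_k\le\nu\|f_k\|\max\{1,\chi(z_{k+1})\}$, for some fixed $\nu\ge0$.

**(A3)** $\varepsilon_k\ge\alpha s_k$, for fixed $\alpha\ge0$.

**Theorem 3.1** *([6, Theorem 4.2]) Suppose that $S(D)\neq\emptyset$, and that a run satisfies (A1), (A2) and $\varepsilon_k>0$ for all $k$. Then $\{z_k\}$ converges to a dual solution, and $\Delta_k\to0$.*

From now on we put

$$\kappa:=1+\alpha,\qquad t_k:=s_k\|f_k\|,\qquad e_k:=-f_k/\|f_k\|,\qquad v_k:=(e_k,1),\qquad d_k:=(e_k,\kappa).$$

Note that $d_k\in\mathcal K$, and that $\langle v_k,w\rangle\ge\chi(w)$ for every $w$.

**Lemma 3.1** *Consider a run satisfying (A1) and (A3).*

*(a) $z_{k+1}-z_k-td_k\in\mathcal K$ for $0\le t\le t_k$. In particular, $\{\Delta_k\}$ is nonincreasing and $\{\chi(z_k)\}$ is nondecreasing.*

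*(b) $\Delta(z)\ge\Delta_k-r_k+\|f_k\|\langle v_k,z_k-z\rangle$ for all $z$.*

*(c) (A2\*) holds if (A2) holds, or if $\alpha>0$, or if $r_k\equiv0$.*

*(d) Assume (A2\*), and let $R:=1+\nu+\|u_0\|$. If $c\ge1$ and $\Delta_k>\varphi(c)$, then $\langle v_j,z_j-z_0\rangle\le Rc$ for all $j<k$.*

*Proof.* Part (a) follows from (1) and the identity $z_{k+1}-z_k=t_kd_k+(0,(\varepsilon_k-\alpha s_k)\|f_k\|)$. Part (b) follows from
$$H(z)\le L(x_k,z)=L(x_k,z_k)+\|f_k\|\langle v_k,z-z_k\rangle .$$

For (c), the case $r_k\equiv0$ is trivial. By (A1) we have $r_k/\|f_k\|\le t_k/\theta$, which settles the case of (A2). If $\alpha>0$, we use in addition
$$\alpha t_k\le\chi(z_{k+1})-\chi(z_k)\le\chi(z_{k+1})+\|u_0\|.$$

For (d), we have $\chi(z_k)<c$. Otherwise $z_k-(0,c)\in\mathcal K$, and (1) would give $\Delta_k\le\varphi(c)$. Hence $r_j\le\nu c\|f_j\|$ for $j<k$. Since $\Delta_j>\varphi(c)$, part (b) with $z=(0,c)$ gives $\langle v_j,z_j\rangle\le(1+\nu)c$. Finally, $\langle v_j,z_0\rangle\ge-\|u_0\|$. □

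## 4 Convergence and Existence

For $s\ge0$, let $\lambda(s)$ be the positive root of

$$\lambda^2-1=s(2+\alpha+\alpha\lambda). \tag{2}$$

For example, $\lambda(s)=\sqrt{1+2s}$ when $\alpha=0$. The function $\lambda$ is continuous and increases strictly from $1$ to $\infty$. Since (2) can be written as $\lambda-1=\alpha s+2s/(1+\lambda)$, we have

$$1+\alpha s\le\lambda(s)\le1+\kappa s,\qquad \lambda(s)^2\ge1+2\kappa s. \tag{3}$$

We use the two quadratic forms $Q_\pm(u,c):=c^2\pm\kappa\|u\|^2$.

**Lemma 4.1** *Let $\|e\|=1$, $v=(e,1)$, $d=(e,\kappa)$ and $s\ge0$. Then, for every $w$,*
$$Q_-(w+s\langle v,w\rangle d)\ge\lambda(s)^2Q_-(w).$$

*Proof.* Write $w=(u,c)$, $y=\langle u,e\rangle$, $t=s(c+y)$ and $\lambda=\lambda(s)$. Equation (2) implies $(1+\kappa s-\lambda)(1+s+\lambda)=\kappa s^2$. Therefore

$$\begin{aligned}
Q_-(w+td)-Q_-(w)&=2\kappa t(c-y)+\kappa\alpha t^2\\
&=(\lambda^2-1)(c^2-\kappa y^2)+\alpha s\left[(1+\kappa s-\lambda)c^2+2\kappa s\,cy+\kappa(1+s+\lambda)y^2\right]\\
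&=(\lambda^2-1)(c^2-\kappa y^2)+\frac{\alpha\kappa s}{1+s+\lambda}\big(sc+(1+s+\lambda)y\big)^2 .
\end{aligned}$$

The claim follows because $c^2-\kappa y^2\ge Q_-(w)$. □

**Definition 4.1** *Let $C>1$ and $p\ge1$. A run has the* $(C,p)$-property *if there is a constant $C_0$ such that*
$$C^k\Delta_k^p\le C_0\,c\qquad\text{whenever } c\ge1\text{ and }\Delta_k>\varphi(c).$$

**Lemma 4.2** *If a run has the $(C,p)$-property, then $\Delta_k\to0$. If $(\mathrm C_\gamma)$ also holds, then $\Delta_k=O\big(C^{-k/(p-1+1/\gamma)}\big)$.*

*Proof.* For all $c\ge1$ we have $\Delta_k\le\max\{\varphi(c),(C_0cC^{-k})^{1/p}\}$. Letting $k\to\infty$ and then $c\to\infty$ proves the first claim. For the second, take $c=\max\{1,K\}$ if $\gamma=1$. If $\gamma<1$, take $c=C^{k(1/\gamma-1)/(p-1+1/\gamma)}$ and use Lemma 2.1(b). □

The next proposition is our main estimate.

**Proposition 4.1** *Assume (A1), (A2\*) and (A3). Let $0<\sigma\le\min\{\theta,\tau\}$ and $p\ge1$ satisfy*

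$$\lambda(\tau)\ge\lambda(\sigma)\,q^{p-1}\Big(1+\frac\tau\eta(1-q)\Big)\qquad\text{for all }q\in(0,1). \tag{4}$$

*Then the run has the $(\lambda(\sigma),p)$-property.*

*Proof.* Fix $k$ and $c\ge1$ with $\Delta_k>\varphi(c)$. Then $\Delta_j>0$ for $j\le k$.

*An auxiliary sequence.* We construct $w_j\in\mathcal K$ and numbers $B_j$, for $0\le j\le k$, such that

$$\Delta(z_j-w_j)\le B_j,\qquad (z_j-w_j)-(z_0-w_0)\in\mathcal K. \tag{5}$$

By (1), this implies $B_j\ge\Delta_j$. Start with $w_0=(0,1)$ and $B_0=\Delta_0+G$. Given $w_j$ and $B_j$, we distinguish two cases.

(i) If $B_j\le(1+\eta/\sigma)\Delta_j$, put $\vartheta_j=\sigma$ and $\mu_j=1$.

(ii) Otherwise, put $\vartheta_j=\tau$ and $\mu_j=\eta\Delta_j/(\tau(B_j-\Delta_j))$.

In both cases

$$0<\mu_j\le1,\qquad\vartheta_j\mu_j\le\sigma,\qquad\vartheta_j\mu_j(B_j-\Delta_j)\le\eta\Delta_j. \tag{6}$$

Define

$$\tilde t_j:=\vartheta_j\mu_j\langle v_j,w_j\rangle\ge0,\qquad w_{j+1}:=\mu_jw_j+\tilde t_jd_j\in\mathcal K,\qquad B_{j+1}:=\mu_jB_j+(1-\mu_j)\Delta_j .$$

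Lemma 3.1(b) at $z=z_j-w_j$ gives $\|f_j\|\langle v_j,w_j\rangle\le B_j-\Delta_j+r_j$. By (6) and (A1), it follows that $\tilde t_j\le t_j$. Hence

$$(z_{j+1}-w_{j+1})-(z_j-\mu_jw_j)=z_{j+1}-z_j-\tilde t_jd_j\in\mathcal K .$$

By convexity, $\Delta(z_j-\mu_jw_j)\le B_{j+1}$. Using (1) and $(1-\mu_j)w_j\in\mathcal K$, we obtain (5) for $j+1$.

*Growth of $w_j$.* Lemma 4.1, applied to $\mu_jw_j$, gives $Q_-(w_{j+1})\ge(\mu_j\lambda(\vartheta_j))^2Q_-(w_j)$. Put $q=B_{j+1}/B_j$. We claim that $\mu_j\lambda(\vartheta_j)\ge\lambda(\sigma)q^p$.

In case (i), $q=1$ and equality holds. In case (ii), $B_{j+1}=(1+\eta/\tau)\Delta_j<B_j$, which gives
$$\mu_j=\frac{q}{1+(\tau/\eta)(1-q)}.$$
The claim is then exactly (4). Since $Q_-(w_0)=1$, we conclude that

$$Q_-(w_k)^{1/2}\ge\lambda(\sigma)^k(B_k/B_0)^p\ge\lambda(\sigma)^k(\Delta_k/B_0)^p. \tag{7}$$

*A bound on $w_j$.* By (5) and Lemma 3.1(d), for $j<k$,
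$$\langle v_j,w_j\rangle\le\langle v_j,z_j-z_0\rangle+1\le(R+1)c .$$
Thus $\tilde t_j\le\sigma(R+1)c$. Let $R':=(2+(\kappa+1)\sigma)(R+1)$, and let $b_j$ be the last coordinate of $w_j$. Then $b_{j+1}=\mu_jb_j+\kappa\tilde t_j$, and

$$Q_+(w_{j+1})=\mu_j^2Q_+(w_j)+\kappa\tilde t_j\big(2\mu_j\langle v_j,w_j\rangle+(\kappa+1)\tilde t_j\big)\le\mu_jQ_+(w_j)+\kappa\tilde t_jR'c .$$

By induction, $Q_+(w_j)\le R'c\,b_j$ for $j\le k$. Since $b_k^2\le Q_+(w_k)$, we get $Q_-(w_k)^{1/2}\le b_k\le R'c$. Together with (7), this proves the proposition with $C_0=R'B_0^p$. □

**Theorem 4.1** *(Dual Convergence) Assume (A1), (A2\*) and (A3). Then $\Delta_k\to0$, whether or not $S(D)$ is empty. If $(\mathrm C_\gamma)$ holds, then for every $\sigma\in(0,\theta]$,*

$$\Delta_k=O(e^{-\Lambda k}),\qquad\text{where }\ \Lambda=\frac{\log\lambda(\sigma)}{1/\gamma+\sigma/\eta}.$$

*Proof.* Condition (4) holds with $\tau=\sigma$ and $p=1+\sigma/\eta$, because
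$$q^{\sigma/\eta}\Big(1+\frac\sigma\eta(1-q)\Big)\le(qe^{1-q})^{\sigma/\eta}\le1 .$$
Now apply Proposition 4.1 and Lemma 4.2. □

**Remark 4.1** The practical rule of [6, Section 5] is $s_k=\delta(\widehat H_k-L_k)/\|f_k\|^2$ and $\varepsilon_k=\alpha s_k$, with $\delta,\alpha>0$. Here $L_k=L(x_k,z_k)$, $\widehat H_k\ge\overline H$, and $r_k\le\mu(\widehat H_k-L_k)$ for a fixed $\mu>0$. Since $\Delta_k\le\widehat H_k-L_k+r_k$, this rule satisfies (A1) with $\eta=\theta=\delta/(1+2\mu)$. By Lemma 3.1(c), Theorem 4.1 applies to it without (A2).

As in [3, 6], primal solutions are recovered from a perturbed sequence.

**Theorem 4.2** *(Primal Convergence) Assume (A1), (A2\*) and (A3). Fix $\delta>0$, and let $\tilde x_k\in X_{\tilde r_k}(u_k,c_k+\delta)$ with $\tilde r_k\to0$. Then*

$$\|f(\tilde x_k)\|\le(\Delta_k+\tilde r_k)/\delta,\qquad f_0(\tilde x_k)\le\overline H+\tilde r_k+\|u_0\|\,\|f(\tilde x_k)\|,$$

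*and every accumulation point of $\{\tilde x_k\}$ solves (P). If $(\mathrm C_\gamma)$ holds and $\tilde r_k\to0$ linearly, then $\|f(\tilde x_k)\|$ and $|f_0(\tilde x_k)-\overline H|$ tend to zero linearly.*

*Proof.* We have
$$H(z_k)+\delta\|f(\tilde x_k)\|\le L(\tilde x_k,(u_k,c_k+\delta))\le\overline H+\tilde r_k,$$
which gives the first inequality. The middle term is at least $f_0(\tilde x_k)+\chi(z_k)\|f(\tilde x_k)\|$, and $\chi(z_k)\ge-\|u_0\|$. This gives the second. The remaining claims follow from Theorem 4.1, continuity and $(\mathrm C_\gamma)$. □

For semialgebraic problems and bounded dual steps, the existence hypothesis of Theorem 3.1 is redundant.

**Corollary 4.1** *Let $X$, $f_0$ and $f$ be semialgebraic. If a run satisfies (A1) and $\{(s_k+\varepsilon_k)\|f_k\|\}$ is bounded, then $S(D)\ne\emptyset$.*

*Proof.* For some $M>0$ we have $c_k+\|u_k\|\le Mk$ for all $k\ge1$, and hence $\varphi(Mk)\le\Delta_k$. By Lemmas 2.1(c) and 3.1(c) and Theorem 4.1, the right-hand side decays geometrically.

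If $\varphi$ had no zero, then $1/\varphi$ would be a semialgebraic function of one variable. Such a function has at most polynomial growth at infinity [2, Section 2.6], which is a contradiction. Now apply Lemma 2.1(a). □

For a single constraint, the estimate can be sharpened.

**Proposition 4.2** *Let $m=1$ and $\alpha=0$, and assume (A1) and (A2\*). Put $a=2\eta$. Let $1<C\le1+2\theta$ and $p\ge1$ satisfy*

$$Cq^p\le\max\Big\{q,\frac{aq}{1-q}\Big\}\qquad\text{for all }q\in(0,1). \tag{8}$$

*Then the run has the $(\sqrt C,p)$-property.*

*Proof.* Fix $k\ge1$ and $c\ge1$ with $\Delta_k>\varphi(c)$. There are indices $j_0<\dots<j_n<k$, with $n+1\ge k/2$, at which $v_j$ takes a common value $v$. Put $b_i=\langle v,z_{j_i}\rangle$.

We can write $\overline H-L(x_{j_i},z)=\ell_i(\langle v,z\rangle)$, where $\ell_i$ is affine with slope $-\|f_{j_i}\|$. Let
$$\psi:=\max\{\Delta_k,\ell_0,\dots,\ell_n\}.$$
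This function is positive, convex, nonincreasing, $G$-Lipschitz and unbounded above. It satisfies $\psi(b_i)\le\Delta_{j_i}$.

Let $A=1+\eta/\theta$, and let $W_i>0$ be the unique number with $\psi(b_i-W_i)=A\psi(b_i)$. We have $\ell_i(b_i)\ge\psi(b_i)-r_{j_i}$ and $\ell_i(b_i-W_i)\le A\psi(b_i)$. Subtracting and using (A1), we get $\theta W_i\le t_{j_i}$. Therefore $b_{i+1}-b_i\ge2\theta W_i$.

Put $q=\psi(b_{i+1})/\psi(b_i)\in(0,1]$. Convexity gives three estimates.

- Both endpoints of $[b_i-W_i,b_i]$ are nondecreasing in $i$, so the slopes of the corresponding chords are nondecreasing. Thus $W_{i+1}\ge qW_i$.
- If $Aq\le1$, we compare $\psi$ with its chord over $[b_i,b_{i+1}]$. This gives
$$W_{i+1}\ge(b_{i+1}-b_i)\frac{(A-1)q}{1-q}\ge\frac{aq}{1-q}W_i .$$
- If $Aq\ge1$, we compare $\psi$ with its chord over $[b_i-W_i,b_i]$. This gives
$$W_{i+1}\ge\omega(q)W_i,\qquad\omega(q):=2\theta+\frac{Aq-1}{A-1}.$$

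Let $q_0=\max\{1/A,1-a\}$. For $q\le q_0$, the first two estimates and (8) yield $W_{i+1}\ge Cq^pW_i$. Next, direct substitution gives
$$\omega(q_0)=\frac{aq_0}{1-q_0}\ge Cq_0^p,\qquad \omega(1)=1+2\theta\ge C .$$
Since $\omega$ is affine and $q^p$ is convex, $W_{i+1}\ge Cq^pW_i$ also holds for $q_0\le q\le1$.

Finally, $W_n\le W_0+b_n-b_0$ and $W_0\ge(A-1)\psi(b_0)/G$. Lemma 3.1(d) gives $b_n-b_0\le Rc$. Hence

$$C^{k/2-1}\Delta_k^p\le C^n\psi(b_n)^p\le\psi(b_0)^p\,\frac{W_n}{W_0}\le\Delta_0^p+\frac\theta\eta\,G\Delta_0^{p-1}Rc .\qquad\square$$

## 5 Worst-Case Problems

Our slow runs alternate between two phases. In the first, the subproblems are solved exactly, and each iteration multiplies the gap by $q$ and the step length by $\beta$. In the second, the subproblem solver returns outdated points while the step length grows by the factor $\lambda(\theta)$.

For $n\in\mathbb Z$, put $\kappa_n:=\kappa+(-1)^n\ge0$.

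**Definition 5.1** *Let $0<q<1$ and $\beta\ge q$. Define $E_n$, for $n\in\mathbb Z$, by $E_0=1$ and $E_n-E_{n-1}=\eta\kappa_n\beta^{-n}$. The pair $(q,\beta)$ is* consistent *if $E_n\le q^{-n}$ for all $n\in\mathbb Z$.*

**Lemma 5.1** *The following pairs are consistent.*

*(i) $(\xi,\xi)$, if $(2+\alpha)\eta<1$ and $\xi\in(0,1)$ solves $\kappa/(1-\xi)+1/(1+\xi)=1/\eta$.*

*(ii) $(\beta/P,\beta)$ with $P=1+(2+\alpha)\eta$ and $0<\beta\le1$, if $(2+\alpha)\eta\ge1$.*

*(iii) $(P^{-\gamma},P^{1-\gamma})$ with $P=\lambda(\eta/\gamma)$ and $0<\gamma\le1$.*

*(iv) $(q,\beta)$ with $0<q<1$ and $\beta=\alpha\eta q/(1-q)$, if $\alpha^2\eta\ge2+\alpha$.*

*(v) $(q,\beta)$ with $0<q<1$, $1-q^2\le2\eta$ and $\beta^2=2\eta q^2/(1-q^2)$, if $\alpha=0$.*

*Proof.* In cases (ii) and (iv) we have $(2+\alpha)\eta\ge1$. Then $E_n\le E_{-1}\le0$ for $n<0$, so only $n\ge1$ needs to be checked there.

(i) Such a $\xi$ exists by the intermediate value theorem, and
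$$E_n=\eta\xi^{-n}\Big(\frac{\kappa}{1-\xi}+\frac{(-1)^n}{1+\xi}\Big)\le\xi^{-n}.$$

(ii) For $n\ge1$, we have $E_n\le\beta^{-n}(1+n(P-1))\le q^{-n}$.

(iii) By (3), $\eta\sum_{l=1}^n\kappa_l\le\gamma(P^n-1)$ for all $n\ge1$. For $n=1$ this is $P\ge1+\alpha\eta/\gamma$. For $n\ge2$ it follows from $P^n\ge(1+2\kappa\eta/\gamma)^{n/2}\ge1+n\kappa\eta/\gamma$.

The weights $\beta^{-l}=(P^l)^{\gamma-1}$ are nonincreasing. Summation by parts and the concavity of $y\mapsto y^\gamma$ now give
$$E_n-1\le\sum_{l=1}^n\gamma(P^l)^{\gamma-1}(P^l-P^{l-1})\le P^{\gamma n}-1 .$$
For negative indices, $\beta\ge1$ gives $E_{-n}\le1-n\kappa\eta\le1-n\gamma\log P\le q^n$.

(iv) Here $\beta/q\ge\alpha\eta\ge(2+\alpha)/\alpha$. For $n\ge1$ it follows that
$$q^{-n}-q^{1-n}=\alpha\eta\beta^{-n}(\beta/q)^{n-1}\ge\eta\kappa_n\beta^{-n}.$$

(v) Here $\beta\ge q$, and
$$E_{2j}-E_{2j-2}=2\eta\beta^{-2j},\qquad q^{-2j}-q^{2-2j}=2\eta\beta^{-2j}(\beta/q)^{2j-2}.$$
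The second increment is at least the first for $j\ge1$, and at most the first for $j\le0$. Hence $E_{2j}\le q^{-2j}$ for all $j$. Also $E_{2j+1}=E_{2j}\le q^{-2j-1}$. □

**Definition 5.2** *The* exponent *of a run is $\liminf_k\,(-\log\Delta_k)/k\in[0,\infty]$. The* worst-case exponent *$\Lambda^*=\Lambda^*(\eta,\theta,\alpha,\gamma,m)$ is its infimum over all problems (P) with $m$ constraints satisfying $(\mathrm C_\gamma)$, and over all runs satisfying (A1), (A2\*) and (A3).*

**Proposition 5.1** *If $(q,\beta)$ is consistent and $\beta\le q^{1-1/\gamma}$, then for every $m\ge1$,*

$$\Lambda^*\le\frac{\log\lambda(\theta)\,\log(1/q)}{\log\big(\lambda(\theta)\,q^{1-1/\gamma}/\beta\big)}. \tag{9}$$

*When $\gamma=1$, the runs that establish this bound also satisfy (A2).*

*Proof.* We may take $m=1$, since zero components can be appended to $f$. Write $\lambda=\lambda(\theta)$. Fix an integer $M\ge2$, and put $\rho:=\frac12q^{M(1-1/\gamma)}$, so that $2\rho\ge\max\{1,\beta^M\}$. Let $N$ be the least integer with $N\ge2$ and $\lambda^N\ge2\rho\beta^{-M}$.

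*One block.* For $j<0$, put $g_j:=\eta(q/\beta)^j\ge\eta$. Choose $A$, independent of $M$, such that

$$2A\eta\ge1,\qquad Ag_j\ge\eta+\theta(1-q^jE_j)\quad\text{for }j=-1,-2. \tag{10}$$

For $-M\le i<N$, let $\bar v_i=((-1)^i,1)$ and $\bar d_i=((-1)^i,\kappa)$, so that $\langle\bar v_j,\bar d_i\rangle=\kappa_{j-i}$. Define

$$(T_i,D_i):=\begin{cases}(\beta^i,q^i),&i<0,\\ (A\lambda^i,1),&i\ge0,\end{cases}\qquad\zeta_{-M}:=0,\qquad\zeta_{i+1}:=\zeta_i+T_i\bar d_i,$$

and

$$\ell_j(\zeta):=q^j+g_j\langle\bar v_j,\zeta_j-\zeta\rangle\qquad(-M\le j<0).$$

Each $\ell_j$ is nonincreasing along directions in $\mathcal K$. For $i\le0$, consistency gives $\ell_j(\zeta_i)=q^jE_{j-i}\le q^i$. Moreover, $\chi(\zeta_N-\zeta_0)\ge\chi(\zeta_2-\zeta_0)\ge2A$. Therefore

$$\ell_j(\zeta_i)\le D_i\quad(-M\le i<N),\qquad\ell_j(\zeta_N)\le1-2A\eta\le0. \tag{11}$$

Let $j(i)=i$ for $i<0$. For $i\ge0$, let $j(i)\in\{-1,-2\}$ have the same parity as $i$. We claim that

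$$T_i\,g_{j(i)}\ge\eta D_i+\theta\big(D_i-\ell_{j(i)}(\zeta_i)\big). \tag{12}$$

For $i<0$ this is an equality. For $i\ge0$ and $j=j(i)$, we have
$$\ell_j(\zeta_i)=q^jE_j-g_j\sum_{l=1}^i\kappa_lT_{i-l}.$$
By (2), $\sum_{l\ge1}\kappa_l\lambda^{-l}=\kappa/(\lambda-1)-1/(\lambda+1)=1/\theta$. Hence

$$T_i-\theta\sum_{l=1}^i\kappa_lT_{i-l}=\theta A\sum_{l\ge1}\kappa_{l+i}\lambda^{-l}=\theta A\Big(\frac\kappa{\lambda-1}-\frac{(-1)^i}{\lambda+1}\Big)\ge A,$$

and (12) follows from (10).

*Joining scaled copies of the block.* Put

$$T:=(1+\kappa)\sum_{i=-M}^{N-1}T_i,\qquad h:=\frac1{2\,(q^{-M}+g_{-M}T/\rho)} .$$

Then $2h\le q^M<1$. Let $o_0=0$ and $o_{n+1}=o_n+\rho^n\zeta_N$. For $k=n(M+N)+M+i$, with $n\ge0$ and $-M\le i<N$, define

$$z_k:=o_n+\rho^n\zeta_i,\qquad\ell_{n,j}(z):=h^n\ell_j\big((z-o_n)/\rho^n\big).$$

Consider such a point $z_k$. If $n'<n$, then $z_k-o_{n'+1}\in\mathcal K$, so $\ell_{n',j}(z_k)\le0$ by (11). If $n'=n+l$ with $l\ge1$, then $\rho\ge1/2$ gives

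$$0\le\langle\bar v_j,o_{n'}-z_k\rangle\le T(\rho^n+\dots+\rho^{n'-1})\le2^lT\rho^{n'-1}. \tag{13}$$

Since $\ell_j(0)\le q^{-M}$ and $g_j\le g_{-M}$, it follows that
$$\ell_{n',j}(z_k)\le h^{n'}2^l(q^{-M}+g_{-M}T/\rho)=h^n(2h)^{l-1}\le h^n .$$
Using (11) once more for $n'=n$, we obtain

$$\sup_{n',j}\ell_{n',j}(z_k)\le h^nD_i,\qquad\text{with equality if }i<0. \tag{14}$$

*The problem.* Let $X\subset\mathbb R^2$ consist of the origin and the points

$$x^{n,j}:=\big(-(-1)^jg_j(h/\rho)^n,\ -\ell_{n,j}(0)\big)\qquad(n\ge0,\ -M\le j<0).$$

Let $f$ be the first coordinate and $f_0$ the second. Estimate (13) with $k=0$ gives $|\ell_{n,j}(0)|=O((2h)^n)$. From $2h\le q^M$ we get $1\le2\rho\le(2h)^{1-1/\gamma}$, that is,
$$(2h)^{1/\gamma}\le h/\rho\le2h .$$

Thus $x^{n,j}\to0$ as $n\to\infty$, so $X$ is compact. The origin is the only feasible point, so $\overline H=0$. The same bounds give $|f_0|\le K|f|^\gamma$ on $X$ for some $K$, so $(\mathrm C_\gamma)$ holds. Finally, $L(x^{n,j},z)=-\ell_{n,j}(z)$, and hence $\Delta=\max\{0,\sup_{n,j}\ell_{n,j}\}$.

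*The run.* For $k=n(M+N)+M+i$, take

$$x_k=x^{n,j(i)},\qquad r_k=h^n\big(D_i-\ell_{j(i)}(\zeta_i)\big),\qquad t_k=\rho^nT_i,\qquad\varepsilon_k=\alpha s_k .$$

By (14), $x_k\in X_{r_k}(z_k)$, and Step k.1 produces $z_{k+1}$. Assumption (A1) follows from (12) and (14).

We have $r_k/\|f_k\|\le t_k/\theta\le T\rho^n/\theta$, while $\chi(z_{k+1})\ge\chi(o_n)\ge2A\rho^{n-1}$ for $n\ge1$. So (A2\*) holds. If $\gamma=1$, then $\rho=1/2$ and (A2) holds as well.

*The exponent.* By (14), $\Delta_{n(M+N)}\ge h^n$. Hence $\Lambda^*\le\log(1/h)/(M+N)$.

Now let $M\to\infty$. We have $\sum_{i<0}T_i\le2M\rho\beta^{-M}$ and $\lambda^N\le2\lambda^2\rho\beta^{-M}$. Thus $g_{-M}T/\rho=O(Mq^{-M})$, and so
$$\frac{\log(1/h)}M\to\log(1/q),\qquad\frac NM\to\frac{\log(q^{1-1/\gamma}/\beta)}{\log\lambda}.$$
This proves (9). □

## 6 The Worst-Case Exponent

For $a>0$ and $b>1$, define

$$\Psi_\gamma(a,b):=\inf\left\{\frac{\log b\,\log(1/q)}{\log\dfrac{b(1-q)}{a\,q^{1/\gamma}}}\ :\ 0<q<1,\quad a\,q^{1/\gamma}\le1-q\le a\right\}. \tag{15}$$

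**Lemma 6.1** *There exist $C\in(1,b]$ and $p\ge1$ that satisfy (8) and*
$$\frac{\log C}{p-1+1/\gamma}\ge\Psi_\gamma(a,b).$$

*Proof.* Put $q=e^{-s}$ and $F(s):=\max\{0,\log(a/(1-e^{-s}))\}$ for $s>0$. The function $F$ is convex and nonincreasing. Condition (8) says that the line $\log C-(p-1)s$ lies below $F$.

Let $s_0>0$ solve $F(s_0)=s_0/\gamma$. The constraints in (15) describe the interval $I=[s_0,-\log(1-a)]$ if $a<1$, and $I=[s_0,\infty)$ otherwise. The quantity minimized in (15) is

$$J(s)=\frac{s\log b}{\log b+s/\gamma-F(s)}.$$

Suppose that $y-\varrho s$ is a supporting line of $F$ at $\bar s\in I$. Suppose also that either $y=\log b$, or $\bar s=s_0$ and $y\le\log b$. In both cases $y>0$, $\varrho\ge0$ and $J(\bar s)=y/(\varrho+1/\gamma)$. We may then take $C=e^y$ and $p=1+\varrho$.

The intercepts of the supporting lines at points of $I$ form an interval. Its maximum is attained at $s_0$, and its infimum is $\max\{0,\log a\}$. So a line of the required kind exists unless $b\le a$. If $b\le a$, take $C=b$ and $p=1$, and note that $J(s)\to\gamma\log b$ as $s\to\infty$. □

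**Theorem 6.1** *(Worst-Case Exponent) Let $\eta,\theta>0$, $\alpha\ge0$, $0<\gamma\le1$ and $m\ge1$. The exponent $\Lambda^*$ of Definition 5.2 has the following properties.*

*(a) $\frac12\Lambda_0\le\Lambda^*\le\Lambda_0$, where $\Lambda_0=\gamma\log\lambda(\min\{\theta,\eta/\gamma\})$.*

*(b) If $\lambda(\eta)\ge2\lambda(\theta)$, then $\Lambda^*=\gamma\log\lambda(\theta)$.*

*(c) If $\alpha^2\eta\ge2+\alpha$, then $\Lambda^*=\Psi_\gamma(\alpha\eta,\lambda(\theta))$.*

*(d) If $m=1$ and $\alpha=0$, then $\Lambda^*=\frac12\Psi_\gamma(2\eta,1+2\theta)$.*

*(e) For fixed $\alpha$ and $\gamma$, and uniformly in $m$,*
$$\Lambda^*=(1+o(1))\,\frac{1+\alpha}{1/\eta+1/(\gamma\theta)}\qquad\text{as }\min\{\eta,\theta\}\to0 .$$

*Proof.* (a) The lower bound is Theorem 4.1 with $\sigma=\min\{\theta,\eta/\gamma\}$.

For the upper bound we apply Proposition 5.1 to the pairs of Lemma 5.1. Pair (iii) gives $\Lambda^*\le\gamma\log\lambda(\eta/\gamma)$. If $(2+\alpha)\eta<1$, pair (i) gives

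$$\frac1{\Lambda^*}\ge\frac1{\gamma\log\lambda(\theta)}+\frac1{\log(1/\xi)}. \tag{16}$$

If $(2+\alpha)\eta\ge1$, pair (ii) with $\beta\to0$ gives (16) without its last term. In either case $\Lambda^*\le\gamma\log\lambda(\theta)$.

(b) Here $\eta>\theta$, and (4) holds with $\sigma=\theta$, $\tau=\eta$ and $p=1$. Proposition 4.1 and Lemma 4.2 give $\Lambda^*\ge\gamma\log\lambda(\theta)$. The reverse inequality follows from (a).

(c) Put $a=\alpha\eta>1$ and $b=\lambda(\theta)$. For pair (iv), the condition $\beta\le q^{1-1/\gamma}$ reads $aq^{1/\gamma}\le1-q$. The right-hand side of (9) is then the quotient in (15). Hence $\Lambda^*\le\Psi_\gamma(a,b)$.

Conversely, take $C$ and $p$ from Lemma 6.1. Since $a>1$, condition (8) says that $aq^{1-p}\ge C(1-q)$. Let $1<C'<C$, and define $\sigma\in(0,\theta)$ by $\lambda(\sigma)=C'$. Using $\lambda(\tau)\ge\alpha\tau$ and $q^{1-p}\ge1$, we get

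$$\lambda(\tau)q^{1-p}\ge C'\frac\tau\eta(1-q)+\Big(1-\frac{C'}C\Big)\alpha\tau\qquad\text{for all }q\in(0,1).$$

So (4) holds for large $\tau$, and $\Lambda^*\ge\log C'/(p-1+1/\gamma)$. Let $C'\to C$.

(d) Apply Proposition 5.1 to pair (v), with $q^2$ in the role of the variable of (15). This gives $\Lambda^*\le\frac12\Psi_\gamma(2\eta,1+2\theta)$. The reverse inequality follows from Lemma 6.1, Proposition 4.2 and Lemma 4.2.

(e) If $(2+\alpha)\eta<1$, the equation for $\xi$ gives
$$\frac1{\log(1/\xi)}\ge\frac1{1-\xi}-1\ge\frac1{\kappa\eta}-2 .$$
Otherwise $1/(\kappa\eta)-2\le0$. In both cases, the proof of (a) and (3) yield

$$\frac1{\Lambda^*}\ge\frac1\kappa\Big(\frac1{\gamma\theta}+\frac1\eta\Big)-2 .$$

For the opposite bound, apply Theorem 4.1 with $\sigma=\min\{\theta,\sqrt\eta\}$, which tends to zero. By (3), $\log\lambda(\sigma)\sim\kappa\sigma$, so

$$\frac1{\Lambda^*}\le\frac{1+o(1)}\kappa\Big(\frac1{\gamma\sigma}+\frac1\eta\Big).$$

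Either $\sigma=\theta$, or $1/\sigma=\sigma/\eta=o(1/\eta)$. The two bounds therefore have the same leading term. □

**Remark 6.1** When $\alpha=0$, the runs of Proposition 5.1 have $\varepsilon_k=0$. Theorem 6.1 remains true if $\varepsilon_k>0$ is required, as in [6].

To see this, build the run for some $\eta'>\eta$; all its gaps are positive. Choose a strictly decreasing positive sequence $\{\delta_k\}$ with $\delta_1\le c_1$ and $(\eta+\theta)G\delta_k\le(\eta'-\eta)\Delta_k$. Replace $c_k$ by $c_k-\delta_k$ and $r_k$ by $r_k+G\delta_k$, and start at $k=1$. The new run has positive deflections, the same $t_k$, and gaps that are no smaller. It satisfies (A2\*), and it satisfies (A1) with $\eta$.

Now let $\eta'\downarrow\eta$. For part (d), note that every $q$ in (15) with $aq^{1/\gamma}<1-q$ stays feasible when $a$ increases slightly, and that such $q$ are dense in the feasible interval. In particular, Theorem 6.1 with $\alpha=0$ and $\gamma=1$ describes the worst case under exactly the hypotheses of Theorem 3.1.

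**Remark 6.2** The function $\Psi_\gamma$ is elementary when $b$ is small or large. The supporting lines in the proof of Lemma 6.1 show that
$$\Psi_\gamma(a,b)=\gamma\log b\ \text{ if } b\le a,\qquad \Psi_1(a,b)=\log(1+a)\ \text{ if } b\ge(1+a)^{1+1/a}.$$
Consider one constraint under the hypotheses of Theorem 3.1. The worst-case ratio is $(1+2\theta)^{-1/2}$ if $1+2\theta\le2\eta$, so the error coefficient alone sets the speed. It is $(1+2\eta)^{-1/2}$ if $1+2\theta\ge(1+2\eta)^{1+1/(2\eta)}$, so raising $\theta$ beyond this threshold brings no further gain in the worst case.

## References

[1] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander and S. Roy, "Level-set methods for convex optimization," *Mathematical Programming*, vol. 174, pp. 359–390, 2019.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] R. S. Burachik, R. N. Gasimov, N. A. Ismayilova and C. Y. Kaya, "On a modified subgradient algorithm for dual problems via sharp augmented Lagrangian," *Journal of Global Optimization*, vol. 34(1), pp. 55–78, 2006.

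[4] R. S. Burachik, A. N. Iusem and J. G. Melo, "A primal dual modified subgradient algorithm with sharp Lagrangian," *Journal of Global Optimization*, vol. 46(3), pp. 347–361, 2010.

[5] R. S. Burachik, A. N. Iusem and J. G. Melo, "An inexact modified subgradient algorithm for primal-dual problems via augmented Lagrangians," *Journal of Optimization Theory and Applications*, vol. 157(1), pp. 108–131, 2013.

[6] R. S. Burachik, C. Y. Kaya and M. Mammadov, "An inexact modified subgradient algorithm for nonconvex optimization," *Computational Optimization and Applications*, vol. 45, pp. 1–24, 2010.

[7] R. S. Burachik and X. Liu, "An inexact deflected subgradient algorithm in infinite dimensional spaces," arXiv:2302.02072, 2023.

[8] M. Cordova, W. de Oliveira and C. Sagastizábal, "Revisiting augmented Lagrangian duals," *Mathematical Programming*, vol. 196, pp. 235–277, 2022.

[9] D. Dadush, Z. K. Koh, B. Natura and L. A. Végh, "An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems," arXiv:2004.08634, 2020.

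[10] M. V. Dolgopolik, "A universal convergence theorem for primal-dual penalty and augmented Lagrangian methods," arXiv:2412.14269, 2024.

[11] R. N. Gasimov, "Augmented Lagrangian duality and nondifferentiable optimization methods in nonconvex programming," *Journal of Global Optimization*, vol. 24, pp. 187–203, 2002.

[12] B. T. Polyak, "Minimization of unsmooth functionals," *Zh. Vychisl. Mat. i Mat. Fiz.*, vol. 9, pp. 509–521, 1969.

[13] T. Radzik, "Newton's method for fractional combinatorial optimization," *Proceedings of the 33rd Annual Symposium on Foundations of Computer Science*, pp. 659–669, 1992.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.
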